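# Node repair on connected graphs at minimum storage: matroids, nonlinear codes, and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact repair of one node in a storage system placed on the vertices of a connected graph. The nodes have equal size, the edges are undirected and have unit cost, and the system operates at the minimum-storage point. Intermediate nodes may process the data, and the repair bandwidth is the total traffic for the worst failed node. On the complete graph, linear codes attain the cutset bound in every characteristic. For each simple matroid of rank 3 we construct a graph on which linear codes approach the cutset bound if and only if the matroid is almost multilinear, and arbitrary codes approach it only if the matroid is almost entropic.

This has three consequences. No algorithm decides whether the cutset bound of a given graph can be approached, by linear or by arbitrary codes. The optimal bandwidth of linear codes can depend on the characteristic of the field. Finally, there is a graph on which nonlinear codes, a bounded number of bits short of being MDS, meet the cutset bound, while linear codes over all finite fields stay bounded away from it.

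## I. Introduction

A distributed storage system keeps a file of size $M$ on $n$ nodes of size $l$ each, subject to two requirements:

- (*Data retrieval*) Any $k$ nodes determine the file.
- (*Repair*) The contents of a failed node can be restored exactly from data supplied by the other nodes.

The first requirement gives $M\le kl$. Equality defines the minimum-storage point, at which the code is MDS. If every two nodes are linked, repair of an MDS code must move at least $(n-1)l/(n-k)$ units of data [4], and linear codes over any large enough field attain this bound [22]. Exact repair is harder at interior points of the storage-bandwidth tradeoff [18]. Even there, the tradeoff under full connectivity has recently been determined for $k$ helpers [19] and for linear codes [20].

If the nodes are the vertices of a graph, a symbol is paid for on every edge that it crosses. The cutset bound then becomes a linear program. It was introduced by Gerami et al. [8], who showed that it is achievable under functional repair, and exact repair on particular graphs was considered in [7]. Patra and Barg [13] showed that *intermediate processing* (IP) enables every linear minimum-storage regenerating code to meet the lower bound on a repair tree with uniform download. They also gave a linear programming bound for general graphs. In [14] they extended IP to other code families and attributed its savings to the linearity of the codes, and in [15] they treated nonuniform download. These works leave two basic questions. What is the optimal repair bandwidth of a given graph, and do linear codes achieve it?

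We show that the first question has no algorithmic answer and that the second has a negative one, already at the minimum-storage point. Both facts follow from one construction, which translates the representation problem for rank-3 matroids into node repair on a graph.

The closest earlier results concern network coding. Dougherty, Freiling, and Zeger built networks from matroids [6] and combined the Fano and non-Fano matroids to show that linear network codes are insufficient [5]; see also [1]. We borrow the idea of combining these two matroids. Li [11] proved that network coding is undecidable, and we rely on the undecidability theorems for matroids of Kühne and Yashfe [10] and Yashfe [21]. In storage coding, Con and Tamo [3] showed that nonlinear repair outperforms linear repair for certain Reed–Solomon codes. Our comparison is with all linear codes, over all finite fields and with all node sizes.

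The reductions used in network coding prescribe the capacity of every link and the demand of every receiver. The repair problem offers no such freedom. The MDS property fixes the joint entropies of the nodes, any node may help along any route, and only the total traffic is bounded. The matroid must therefore be forced by optimality alone. Moreover, one repair constrains only a small part of the code, and different repairs may use different parts.

Sec. II contains the model and the main results. In Sec. III we construct the graph and solve its linear program. In Sec. IV we turn a representation of the matroid into a code with optimal IP repair, and in Sec. V we extract a representation from any optimal sequence of codes. Nonlinear codes and undecidability are treated in Sec. VI.

Our graphs are very large, and $n-k$ grows with the matroid. We do not estimate the gap between linear and nonlinear codes. The undecidability result concerns the exact value of the optimal bandwidth and does not rule out approximating it.

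## II. Bounds on the Repair Bandwidth

### A. The model and the cutset bound

Let $G$ be a connected graph on a set $V$ of $n$ vertices, let $1\le k<n$, and put $r=n-k$. The file is uniformly distributed on a set of size $2^M$. Vertex $v$ stores a function $W_v$ of the file that takes at most $2^l$ values, and any $k$ of the $W_v$ determine the file.

A repair procedure for a vertex $f$ is a fixed sequence of transmissions along edges. Each transmission is a function of what the sender stores and has received. The vertex $f$ has lost its contents, may act as a relay, and must recover $W_f$ without error. A transmission costs the logarithm of the size of its alphabet. The *repair bandwidth* of a code is the total cost, maximized over $f$. A code is *linear* if the file is a vector over a finite field and all the encoding and repair maps are linear.

A number $\beta$ is *achievable* if there is a sequence of codes with $M/l\to k$ and repair bandwidth at most $(\beta+o(1))l$. Let $\beta^*(G,k)$ be the least achievable number. For a nonempty set of primes $\mathcal P$, define $\beta_{\mathcal P}(G,k)$ in the same way using only linear codes whose characteristic is in $\mathcal P$. We write $\beta_{\rm odd}$ and $\beta_{\rm lin}$ when $\mathcal P$ consists of the odd primes and of all primes, respectively.

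We measure traffic in *units* of $l/r$. A *load vector* $x$ assigns a nonnegative number to each direction of each edge. Let $\|x\|$ be the sum of its entries and $x(S)$ the total load on the edges leaving $S\subset V$. Call $x$ *feasible* for $f$ if $x(S)\ge r$ whenever $f\notin S$ and $|S|\ge r$. The *cutset bound* is
$$\beta_{\rm cut}(G,k)=\frac1r\,\max_f\ \min\{\|x\|:\ x\text{ is feasible for }f\}.$$

Take a sequence of codes with $M/l\to k$ and bandwidth $O(l)$. The *message* on a directed edge is the collection of all transmissions over it during one repair. Divide the joint entropies of the contents and the messages by $l$, and pass to a convergent subsequence with limit $h$. All information quantities below refer to $h$. We write $X\le Y$ if $h(X|Y)=0$, and $X\perp Y\mid Z$ if $I(X;Y|Z)=0$. Put $W_S=(W_v)_{v\in S}$ and $W_{-S}=W_{V\setminus S}$. The definitions give two properties.

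- **(P1)** $h(W_v)=1$, and the members of $W_{-S}$ are independent if $|S|\ge r$.
- **(P2)** In the repair of $f$, the contents $W_{S\setminus\{f\}}$ and the messages entering $S$ determine the messages leaving $S$. They also determine $W_f$ if $f\in S$.

By the chain rule,
$$W_f\le(O,U)\ \text{ and }\ W_f\perp U\quad\Longrightarrow\quad h(O)\ge 1+h(O\mid U,W_f).\tag{1}$$

**Lemma II.1** (cf. [8], [13]). *In the repair of $f$, assign to each directed edge $r$ times the value of $h$ on its message. This load vector is feasible for $f$. Hence $\beta^*\ge\beta_{\rm cut}$.*

*Proof.* Let $f\notin S$ and $|S|\ge r$. Apply (1), with $O$ the messages leaving $S$ and $U=W_{-(S\cup\{f\})}$. ∎

### B. Main results

A set function is *almost entropic* if it is a limit of positive multiples of joint entropy functions. Denote this class by $\mathcal K^*$. Let $\mathcal K_{\mathcal P}\subset\mathcal K^*$ consist of the limits of positive multiples of the functions $E\mapsto\dim\sum_{e\in E}U_e$, where the $U_e$ are subspaces over a finite field with characteristic in $\mathcal P$. A matroid belongs to a class if its rank function does. It is *almost multilinear* if it belongs to $\mathcal K_{\mathcal P}$ with $\mathcal P$ the set of all primes.

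**Theorem II.2.** *Given a simple matroid $\mathcal M$ of rank 3, one can compute a connected graph $G$ and an integer $k$ with the following properties.*

*(a) If $\beta^*(G,k)=\beta_{\rm cut}(G,k)$, then $\mathcal M$ is almost entropic.*

*(b) For every $\mathcal P$, we have $\beta_{\mathcal P}(G,k)=\beta_{\rm cut}(G,k)$ if and only if $\mathcal M\in\mathcal K_{\mathcal P}$. In this case the bound is approached by linear MDS codes.*

**Theorem II.3.** *No algorithm decides, given $G$ and $k$, whether $\beta^*(G,k)=\beta_{\rm cut}(G,k)$. The same is true for $\beta_{\rm lin}$.*

**Theorem II.4.** *(a) There is a pair $(G,k)$ with $\beta_{\rm cut}=\beta_{\{2\}}<\beta_{\rm odd}$, and a pair with $\beta_{\rm cut}=\beta_{\rm odd}<\beta_{\{2\}}$.*

*(b) There is a pair $(G,k)$ with $\beta_{\rm cut}=\beta^*<\beta_{\rm lin}$. It admits nonlinear codes with $l\to\infty$, $M\ge kl-O(1)$, and repair bandwidth at most $\beta_{\rm cut}\,l$.*

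## III. The Graph of a Matroid

The following example shows how a repair can profit from a coincidence in the code. It serves only as motivation.

**Example III.1.** Three vertices hold vectors that lie in three fixed 2-dimensional subspaces of $F^3$, and a collector needs their sum. Each vertex has a path of length $c$ to the collector and a path of length $b=(2c+1)/3$ to a common vertex $s$. Direct transmission costs $6c$. If the three subspaces share a nonzero vector, the components along this vector can instead be added at $s$. This costs $3c+3b+a$, where $a$ is the distance from $s$ to the collector. It loses one symbol if $a=c$ and gains one if $a=c-2$. In our graph, $a$ will depend on which node has failed.

### A. Constraints, ports, and tests

We start from one simple matroid of rank 3, or from two such matroids on disjoint ground sets. The second case is needed only in Sec. VI.

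Every matroid element is a *variable* of dimension 2. For every collinear triple we introduce a *constraint* $\{e,e',e''\}$ of width 4. For every ordered basis $(e,e',e'')$ we introduce two new variables $\alpha,\alpha'$ of dimension 3 and three constraints: $\{e,e',\alpha\}$ and $\{e,e'',\alpha'\}$ of width 4, and $\{\alpha,\alpha'\}$ of width 6. Denote the dimension of a variable $\xi$ by $d_\xi$ and the width of a constraint $j$ by $w_j$. Distinct variables $\xi,\xi'\in j$ satisfy $d_\xi<w_j\le d_\xi+d_{\xi'}$.

An *ordinary port* is a pair $(j,\xi)$ with $\xi\in j$. Every variable has at least two ordinary ports. A *test* $\tau$ is a pair of ordinary ports of the same variable. Each test also receives a third port of its own, the *probe port*, which we again denote by $\tau$. A port or a test has the dimension of its variable.

Let $t$ be the total number of ports. There are at most $t$ constraints and at most $t$ tests. Put
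$$R=6t+7,\qquad \nu=8Rt,\qquad \delta=2t\nu,\qquad b=2\delta+1,\qquad c=3\delta+1,$$
$$K_0=t\,4^{8t^2},\qquad \Lambda=2(tc+1)(K_0+1).$$

### B. The graph

The graph below involves a further parameter $N$, on which its number $n_0$ of non-leaf vertices does not depend. We take $N=4\Lambda n_0^2$ and $r=RN$. All the paths that we add have new inner vertices.

1. *Stars.* Each constraint $j$ has a star $A_j$ on $r-w_jN$ vertices, to which the ports $(j,\xi)$ belong. Each matroid has a *probe star* with $6N$ leaves, to which its probe ports belong.
2. *Ports.* Suppose that a star has $p$ ports. For each of them, $\pi$, join the center of the star by a path of length $(p-1)c$ (a *connector*) to a new vertex, the *head* of $\pi$. Attach leaves to the head until the set $A_\pi$, formed of the star, the connector, and these leaves, has $r-d_\pi N$ vertices.
3. *Gadgets.* Each test has two gadgets, of the same dimension as the test. A gadget $g$ has a new vertex $s_g$, its *junction*. The head of each of the three ports of the test is joined to $s_g$ by a path $y_0,y_1,\dots,y_b=s_g$ (a *leg*).
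4. *Tethers and stems.* Add a vertex $o$. Join every head, inner leg vertex, and junction to $o$ by a path of length $c$ (its *tether*). On the tether of $s_g$, the vertex at distance 2 from $s_g$ is the *fork*. Join the fork to $o$ by $\nu$ further paths of length $c-2$ (*stems*).
5. *Testers.* On each stem of $g$, the vertex at distance 2 from $o$ is the *foot*. Attach to it a path of length $\Lambda-2$ (a *handle*), and attach $N_g=N/4+2d_gN/\Lambda\le N/2$ leaves to the end of the handle. These leaves are the *testers* of $g$.
6. If $n'$ vertices have been introduced so far, attach to $o$ a set $D$ of $2rcn'$ leaves.

This is the graph $G$, and $k=n-r$.

Let $\pi$ be a port of $g$ and let $E_{g,\pi}=\{y_1,\dots,y_{b-3}\}$ on its leg. We call $A_\pi\cup E_{g,\pi}$ a *zone* of $g$. The *core* $C_g$ consists of $s_g$ and the vertices $y_{b-2},y_{b-1}$ of all three legs. Let $C'_g$ be the set of neighbors of these seven vertices on their tethers, and put
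$$S_{g,\pi}=A_\pi\cup E_{g,\pi}\cup C_g\cup C_g'.$$

### C. A feasible load vector

We define a load vector $x^f$ for each vertex $f$. To prove feasibility, it suffices to show that any $r$ vertices other than $f$ can each route one unit to $f$ within the loads.

Take a shortest-path tree rooted at $o$ in which every fork uses its tether. It contains no edge of a leg. The tree path from $o$ to $f$ is the *backbone*. Let each vertex off the backbone send one unit along the tree to the backbone, and let each backbone edge carry $r$ units toward $f$. These *tree loads* are feasible, and their sum is
$$L_0+\sum_{e\in\text{backbone}}(r-n_e).\tag{2}$$
Here $L_0$ is the sum of all distances to $o$, and $n_e\le r$ is the number of vertices in the subtree below $e$. If $f$ is not a tester, $x^f$ consists of the tree loads.

Now let $f$ be a tester of $g$, and put
$$d'=d_gN-b-4,\qquad \kappa=r-2d'-7.$$
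Each zone of $g$ has $\kappa+d'$ vertices. The three ports of $g$ belong to different stars. Choose the tree so that these stars use the connectors of these ports, and modify the tree loads as follows.

- Each of the three heads diverts $\kappa$ units from its tether to its leg, and they travel to $s_g$. Thus $d'$ units leave each zone along tethers.
- The vertices $y_{b-2},y_{b-1}$ of each leg send their own units to $s_g$.
- The junction sends only $\kappa+7$ units. They travel through the fork and along the stem of $f$ to its foot. The fork and the vertex preceding it send their own units the same way.

The result is $x^f$.

**Lemma III.2.** *Each $x^f$ is feasible for $f$. There is a number $L\ge L_0+\Lambda r/2$ such that $\|x^f\|=L$ for all testers and $\|x^f\|\le L$ for all other vertices.*

*Proof.* Let $f$ be a tester of $g$ and choose $r$ other vertices. Those outside the zones and the core of $g$ use their own routes. If $j_i$ of them lie in the $i$th zone, then $\min(j_i,d')$ can use the tethers of this zone, and the remaining ones, at most $\kappa$, proceed to $s_g$. So do the chosen vertices of the core. If $j_i>d'$ for at most one $i$, then at most $\kappa+7$ units arrive at $s_g$. Otherwise at most $r-2d'=\kappa+7$ units arrive. Hence $x^f$ is feasible.

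The diverted units save $(3c-3b-(c-2))\kappa=\kappa$ relative to (2). The three vertices $y_{b-1}$ save 1 each, and the three vertices from $s_g$ to the fork save 2 each. The last backbone edge has $n_e=1$. On each of the other $\Lambda$ backbone edges, $n_e-N_g$ is at most $\Lambda+c$ and does not depend on $f$. Since $\kappa=r-2d_gN+2b+1$ and $\Lambda N_g=\Lambda N/4+2d_gN$, the terms with $d_g$ cancel, and
$$\|x^f\|=L:=L_0+\Lambda(r-N/4)-c',$$
where $0\le c'\le n_0^2$ does not depend on $f$. In particular, $L\ge L_0+\Lambda r/2$.

If $f$ lies on a handle, (2) is at most $L_0+\Lambda(r-N_g)\le L_0+\Lambda(r-N/4)-4N\le L$. Every other non-tester is within distance $tc+1$ of $o$, so for it (2) is at most $L_0+\Lambda r/2$. ∎

### D. A matching lower bound

**Lemma III.3.** *Let $f$ be a tester of $g$ and let $x$ be feasible for $f$. Then $\|x\|\ge L$. If equality holds, then:*

*(i) $x$ vanishes on every edge that enters a zone of $g$ or a leaf other than $f$;*

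*(ii) $x(S)=r$ if $S$ is the union of the sets $A_\pi$ of two ports of $g$ and the two corresponding legs of $g$;*

*(iii) $x(S)=|S|$ if $S$ is a single leaf other than $f$, or if $S=S_{g',\pi}$ for any gadget $g'$ and any of its ports $\pi$.*

*Consequently, $\beta_{\rm cut}(G,k)=L/r$.*

*Proof.* Call $g$, its ports $\pi_1,\pi_2,\pi_3$, its legs, and the stem of $f$ *active*. We construct a dual solution by assigning to each vertex $v$ a finite union of half-open intervals $\Sigma_v\subset\mathbb R$. Let $\mu$ denote length. A set is *fresh* if it is disjoint from all sets chosen earlier.

*Heads and junctions.* Take fresh sets $\Delta_{12},\Delta_{13},\Delta_{23}$ of measure $1/3$. Let $\Delta$ be their union and $\Delta_i$ the union of the two that carry the index $i$. Take fresh sets $\Phi_i$ of measure $\delta-2/3$ and $\Phi'_i$ of measure $b$, for $i=1,2,3$.

- The head of $\pi_i$ gets $\Delta_i\cup\Phi_i\cup\Phi_i'$, of measure $c$. Every other head gets a fresh set of measure $c$.
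- The active junction gets $\Delta\cup\Phi_1\cup\Phi_2\cup\Phi_3$, of measure $c-2$.
- Every other junction gets measure $c/3$ from the set of each of its three heads, avoiding $\Delta$.

*Mark* a short interval in each $\Phi_i$, each $\Phi'_i$, and the set of each inactive head, with total marked measure less than $1/3$. Below we define sets along a path by removing and adding points at each step. Among the points to be removed, those of $\Delta$ go first and the marked ones next. Among the points to be added, the marked ones come last.

*Legs.* On an inactive leg, pass from the set of the head to that of the junction in $b$ steps, each of which exchanges measure $2c/(3b)\in(2/3,1)$. On the $i$th active leg, every step removes measure 1 of $\Phi'_i$. Each of the first $b-3$ steps adds measure 1 of $\bigcup_{i'\ne i}\Phi_{i'}$, and step $b-2$ adds the remaining $2/3$. Step $b$ adds $\Delta\setminus\Delta_i$.

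*Tethers and stems.* Each step toward $o$ removes measure 1, with the following exceptions.

- The first step from $y_{b-2}$ on the $i$th active leg removes only $\Delta_i$.
- The first step from $y_{b-1}$ on that leg removes only $\Delta_i$ and adds a fresh set of measure 1.
- On the active stem the set becomes empty at the foot and stays empty.
- On the other paths from the active fork to $o$, the first step removes nothing and adds a fresh set of measure 1.

In all cases we arrive at $\Sigma_o=\emptyset$. Each inactive foot gets a set of measure 2. There are at most $2t\nu=\delta$ stems, and the set of every fork has measure at least $c-4\ge2\delta$ and contains neither marked points nor points of $\Delta$. We can therefore order the removals so that the feet get pairwise disjoint subsets of the sets of their forks.

*Remaining vertices.* The center of a star gets the union of the sets of its heads. These sets are disjoint, because at most one of the heads is active. Along a connector, each step from the center to the head removes measure 1. Backbone vertices get $\emptyset$. Every other leaf or handle vertex gets the set of its parent together with a fresh set of measure 1.

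For $\sigma\in\mathbb R$ put $S_\sigma=\{v:\sigma\in\Sigma_v\}$. We also use one cut for each backbone edge. Let $B_0=D\cup\{o\}$ and let $B_1$ be the ball of radius 1 around $o$. The last $\Lambda-1$ backbone edges are bridges, and we let $B_2,\dots,B_\Lambda$ be their sides containing $o$. For a directed edge put
$$\lambda(v,v')=\mu(\Sigma_v\setminus\Sigma_{v'})+\#\{i:v\in B_i,\ v'\notin B_i\}.$$
Then every load vector satisfies
$$\langle\lambda,x\rangle=\int x(S_\sigma)\,d\sigma+\sum_{i=0}^\Lambda x(B_i).\tag{3}$$
We record three facts.

(A) *We have $\lambda\le1$, with equality on the edges used by $x^f$. Also, $\lambda<1$ on the inactive legs and on the edges in (i).* Indeed, no step removes or adds more than measure 1. An edge leaves at most one $B_i$, and then it has $\Sigma_v\subset\Sigma_{v'}$. Each edge used by $x^f$ either removes measure 1 or lies on the backbone. An edge entering a leaf other than $f$ has $\lambda=0$. An edge entering an active zone comes from a tether or a connector ($\lambda=0$), from $y_{b-2}$ ($\lambda=2/3$), or from an inactive leg.

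(B) *For $\sigma\in\Delta$, the sets $S_\sigma$ are the three sets in (ii), and $|S_\sigma|>r$. For $\sigma\notin\Delta$, we have $|S_\sigma|\le r$.* Indeed, $\Delta$ is removed at the first step of every tether, of every inactive leg, and of every connector leading to an inactive head. A point $\sigma\notin\Delta$ belongs to the set of at most one head and to the sets of the testers of at most one handle. Hence $|S_\sigma|\le(r-2N)+N/2+n_0$.

(C) *We have $x^f(B_i)=r$ and $x^f(S_\sigma)=\min(|S_\sigma|,r)$.* The first claim is clear. For $\sigma\in\Delta$ the outflow is $2d'+\kappa+7=r$. Under $x^f$, each vertex off the backbone has net outflow 1, except that $s_g$ has net outflow $1-2\kappa$. Flow can enter $S_\sigma$ only along active legs. If $\sigma\in\Phi_i$, then $s_g\in S_\sigma$ and $\kappa$ units enter along each of the two other legs. For the remaining $\sigma$, no flow enters and $s_g\notin S_\sigma$. In both cases the outflow is $|S_\sigma|$.

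By (3), (A), and (C),
$$L=\int\min(|S_\sigma|,r)\,d\sigma+(\Lambda+1)r.$$
Let $x$ be feasible and let $\bar x$ be the mean of $x(\{v\})$ over $v\in D$. Averaging over $r$-subsets of $D$ gives $\bar x\ge1$. If $S$ avoids $D\cup\{f\}$ and $|S|\le r$, then adding $r-|S|$ random vertices of $D$ gives
$$x(S)\ge r-(r-|S|)\bar x\ge|S|-r(\bar x-1).\tag{4}$$
A set $S_\sigma$ that meets $D$ is a single vertex, and the other nonempty $S_\sigma$ account for measure at most $cn'$. Therefore
$$\|x\|\ge\langle\lambda,x\rangle\ge L+(\bar x-1)(|D|-rcn')\ge L.$$

Suppose that $\|x\|=L$. Then $\bar x=1$, so every $r$-subset of $D$ has outflow exactly $r$, and $x(\{v\})=1$ on $D$. Moreover, $x$ vanishes where $\lambda<1$, and $x(S_\sigma)=\min(|S_\sigma|,r)$ for all $\sigma$. This proves (i), (ii), and the statement about leaves in (iii).

Next let $\sigma\notin\Delta$ and $S\subset S_\sigma$, and suppose that all edges between $S$ and $S_\sigma\setminus S$ lie on inactive legs. These edges carry no load, so $x(S)+x(S_\sigma\setminus S)=|S_\sigma|$, and (4) gives $x(S)=|S|$. This applies to the following sets.

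- $S_{g,\pi_i}$, with $\sigma$ marked in $\Phi_i$.
- Any $A_\pi$, with $\sigma$ marked in $\Phi_i'$ if $\pi=\pi_i$, and marked in the set of its head otherwise.
- An inner leg vertex or the junction of an inactive gadget, alone or with its neighbor on the tether. Take $\sigma$ removed at the first or the second step of the tether, respectively.

For $g'\ne g$, the set $S_{g',\pi}$ is a disjoint union of sets of the last two kinds. Hence $x(S_{g',\pi})\le|S_{g',\pi}|$, and (4) gives equality. The last assertion follows with Lemma III.2. ∎

## IV. Intermediate Processing for Linear Codes

**Proposition IV.1.** *Let $G$ be the graph of one matroid $\mathcal M\in\mathcal K_{\mathcal P}$. Then there are linear MDS codes with characteristic in $\mathcal P$ and repair bandwidth at most $(L/r+o(1))l$.*

Let $\rho$ be the rank function of $\mathcal M$. Taking direct sums, we obtain a sequence of arrangements $(U_e)$, with a parameter $m\to\infty$, such that $\dim\sum_{e\in E}U_e=2Nm\rho(E)+o(m)$ for all $E$. We make generic choices over the algebraic closure $F$ of the field of the arrangement. They involve finitely many elements, so the resulting code is defined over a finite field. If $\mathcal M$ is representable in the usual sense, we may take $m=1$, and all the terms $o(m)$ vanish.

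### A. The base code

Let $\mathcal A=\sum_eU_e$. For a constraint $\{e,e',\alpha\}$, let $U_\alpha$ be a generic subspace of $U_e+U_{e'}$ of dimension $3Nm$. Put $U_j=\sum_{\xi\in j}U_\xi$. For every $\Xi\subset j$,
$$\dim\Big(U_j\cap\bigcap_{\xi\in\Xi}U_\xi\Big)=\max\Big\{0,\ w_j-\sum_{\xi\in\Xi}(w_j-d_\xi)\Big\}Nm+o(m).\tag{5}$$
For width 4 this follows from genericity and the simplicity of $\mathcal M$. For $j=\{\alpha,\alpha'\}$, the space $(U_e+U_{e'})\cap(U_e+U_{e''})$ has dimension $2Nm+o(m)$, and each of $U_\alpha,U_{\alpha'}$ reduces this by $Nm+o(m)$.

Embed copies $\iota_j(\mathcal A)$ of $\mathcal A$, one for each constraint, as independent subspaces of the dual of $F^{rm}$. Put $\iota_\pi=\iota_j$ for $\pi=(j,\xi)$. Put $\iota_\tau=\iota_j-\iota_{j'}$ for the probe port of the test $\tau=\{(j,\xi),(j',\xi)\}$. For each gadget $g$ of this test, choose a generic subspace $U_g\subset U_\xi$ of codimension $(b+4)m$. Thus $\dim U_g=d'm+o(m)$.

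Call the vertices of the sets $A_\pi$ and of the legs *bound*, and the other vertices *free*. Assign a space of functionals $\mathcal N_v$ to each vertex as follows.

| Vertex $v$ | $\mathcal N_v$ |
|---|---|
| in the star $A_j$ | $\iota_j(U_j)$ |
| in the probe star | $\{\sum_j\iota_j(z_j):\sum_jz_j=0\}$ |
| in $A_\pi$ outside its star, $\pi$ a port of $\xi$ | $\iota_\pi(U_\xi)$ |
| in $E_{g,\pi}$ | $\iota_\pi(U_g)$ |
| in $C_g$ | $\iota_j(U_g)+\iota_{j'}(U_g)$ |
| free | $0$ |

Let $H^0_v$ be a generic $rm\times m$ matrix whose columns are annihilated by $\mathcal N_v$.

**Lemma IV.2.** *Any $r$ of the matrices $H_v^0$ together have rank $rm-o(m)$.*

*Proof.* By Rado's theorem [16], generic vectors chosen from given subspaces fall short of independence by the largest amount by which the size of a subfamily of the subspaces exceeds the dimension of its sum. It therefore suffices to show that
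$$\dim\bigcap_{v\in J}\mathcal N_v\le(r-|J|)m+o(m)\qquad\text{for }1\le|J|\le r.$$
We may assume that all vertices of $J$ are bound. If they all lie in the probe star and the sets $E_{g,\pi}$ and $C_g$, then $|J|\le7N$ and the dimension is at most $6tNm+o(m)$, as required.

Otherwise let $J'$ be the part of $J$ in the sets $A_\pi$. The intersection has dimension $o(m)$ unless $J'$ lies in the port sets of one constraint $j$ or in one set $A_\tau$. This follows from the independence of the $\iota_j(\mathcal A)$, except for two tests on the same pair of constraints. The variables of two such tests are distinct matroid elements, whose subspaces meet in dimension $o(m)$.

In the two remaining cases, $\bigcap_{v\in J'}\mathcal N_v=\iota(U)$ with $\iota=\iota_j$ or $\iota_\tau$. By (5) and the sizes of the port sets, $\dim U\le(r-|J'|)m+o(m)$. If $J$ meets two sets $E_{g,\pi}$ of the same gadget, the intersection is zero. Otherwise each gadget $g$ has at most $(b-3)+7=b+4$ vertices in $J\setminus J'$. Any one of them confines the intersection to $\iota(U\cap U_g)$. Since $U_g$ is generic, this lowers the dimension by at least $(b+4)m$ or makes it zero. Repeating this for all gadgets proves the inequality. ∎

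Add to each $H_v^0$ a generic matrix of suitable rank $o(m)$. We obtain matrices $H_v$ of which any $r$ form an invertible matrix.

### B. The array code

We use the base code in many layers and couple the layers, adapting the optimal-access construction in [2] and the piggybacking idea of [17]. Let $\Omega$ be the set of vectors $a$ with one coordinate $a_v\in\{0,\dots,r-1\}$ for each free vertex $v$. Vertex $v$ stores blocks $u_{v,a}\in F^m$, $a\in\Omega$. For each $v$ we choose a set $\Omega_v\subset\Omega$ and a partition of $\Omega$ into groups of size $r$, each containing exactly one element of $\Omega_v$.

For a free vertex, $\Omega_v=\{a:a_v=0\}$, and the members of a group differ only in the coordinate $a_v$.

For a bound vertex, membership in $\Omega_v$ depends only on the coordinates of the testers, and these coordinates are all nonzero on $\Omega_v$. The members of a group agree in all other coordinates. There are at most $t\nu N=8t^2r$ testers, so a fraction at least $4^{-8t^2}\ge1/r$ of the tester vectors have no zero coordinate. There are at most $tr$ bound vertices, and each needs a fraction $1/r$. Assigning the admissible vectors cyclically, we ensure that each $a$ lies in $\Omega_v$ for at most $K_0$ bound vertices $v$.

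For $a\in\Omega_v$, let $a(v,1),\dots,a(v,r-1)$ be the other members of its group. The code is defined by the parity checks
$$\psi_a(u):=\sum_vH_vu_{v,a}+\sum_{v:\,a\in\Omega_v}\ \sum_{i=1}^{r-1}H_{v,i}\,u_{v,a(v,i)}=0,\qquad a\in\Omega,\tag{6}$$
where the $H_{v,i}$ are generic $rm\times m$ matrices. Then $[H_v,H_{v,1},\dots,H_{v,r-1}]$ is invertible for each $v$. We also have the following property, because it holds when all $H_{v,i}$ are zero.

**(M)** For every $r$-set $J$ and every $\Omega'\subset\Omega$, the square submatrix of (6) formed by the equations $a\in\Omega'$ and the unknowns $u_{v,a}$, $v\in J$, $a\in\Omega'$, is invertible.

Taking $\Omega'=\Omega$ shows that the code is MDS.

### C. The repair procedure

The vertex $f$ can solve the equations $a\in\Omega_f$ for all its blocks once it knows the sum of the other terms in each of them. These sums take $r$ units, one unit being $|\Omega_f|$ blocks. If $f$ is free, then by the choice of the groups a vertex $v\ne f$ enters these equations only through the one unit $(u_{v,a})_{a\in\Omega_f}$.

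*Free vertices other than testers.* Each vertex sends its unit to the backbone, and the sums are accumulated along the backbone. The loads are $x^f$.

*Bound vertices.* Each free vertex again enters through one unit. The bound vertices enter through one unit each and at most $K_0r$ further units in total. All these data are sent to $o$, which sends the sums to $f$. The cost is at most
$$L_0+(tc+1)(K_0+1)r=L_0+\Lambda r/2\le L.$$

*Testers.* Let $f$ be a tester of $g$. For bound $v$ we have $\Omega_v\cap\Omega_f=\emptyset$, so $v$ contributes only $H_vu_{v,a}$ to the equation $a\in\Omega_f$. Sending $(H_v-H_v^0)u_{v,a}$ separately costs $o(1)$ units, so we work with $H_v^0$. We realize the loads $x^f$ for each $a$ separately.

Let $K$ be the annihilator of $\iota_j(U_g)+\iota_{j'}(U_g)$. It has dimension $(\kappa+7)m+o(m)$ and contains the contributions of the core. The contributions of the zone of $\pi$ are annihilated by $\iota_\pi(U_g)$, so modulo $K$ they span a space of dimension at most $d'm+o(m)$. The blocks of this zone form a vector $z$ in a space of dimension $(\kappa+d')m$. After enlarging $K$ by $o(m)$ dimensions, we can choose in this space a subspace $T$ of dimension $\kappa m$ whose contribution lies in $K$.

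Let $F_i$ be the coordinate space of $A_\pi\cup\{y_1,\dots,y_i\}$ and put $T_{b-3}=T$. Given $T_i\subset F_i$, choose $T'_i\subset F_i$ of dimension $(\kappa+1)m$ that contains $T_i$ and the coordinate space of $y_i$. Put $T_{i-1}=T_i'\cap F_{i-1}$, which has dimension $\kappa m$.

The head collects the blocks of $A_\pi$. It sends their component in $T_0$ along the leg, and their component in a fixed complement along its tether. The vertex $y_i$, $1\le i\le b-3$, adds its own block and obtains a vector of $T'_i$. It sends the component in $T_i$ along the leg and the remaining $m$ symbols along its tether. In this way $z$ is split into a vector of $T$, which reaches $s_g$, and vectors that reach $o$.

The junction adds the contributions of the three vectors it receives and those of the core. The sum lies in $K$, and it is sent to the foot of the stem of $f$. All other vertices act as in the first case. The total cost is $L+o(1)$ units, which proves Proposition IV.1. ∎

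## V. Recovering the Matroid from a Code

**Proposition V.1.** *Let $G$ be the graph of one or two matroids. If $\beta^*=\beta_{\rm cut}$, then each of them is in $\mathcal K^*$. If $\beta_{\mathcal P}=\beta_{\rm cut}$, then each of them is in $\mathcal K_{\mathcal P}$.*

We treat both cases together and write $\mathcal K$ for the class. An optimal sequence of codes gives a limit $h\in\mathcal K$ as in Sec. II. For every tester, the loads of Lemma II.1 sum to $L$, so they satisfy (i)–(iii) of Lemma III.3. Fix one of the matroids and consider only its variables and gadgets. Let $P$ be the set of leaves of its probe star.

### A. Common functions

The class $\mathcal K$ is closed under limits, scaling, restriction, forming tuples, and conditioning. It also has the following extension property. For any variables $A,B,Q$, the function $h$ extends within $\mathcal K$ to a new variable $Z\le(A,B)$ with
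$$h(A|Z)=h(A|Q),\qquad h(B|Z)=h(B|Q),\qquad h(A,B|Z)=h(A,B|Q).\tag{7}$$
For $\mathcal K^*$ this is the Ahlswede–Körner lemma [12, Lemma 5]. For subspaces, take $Z=Q\cap(A+B)$. The next lemma is a limiting form of the double Markov property.

**Lemma V.2.** *For any $A,B$ there is an extension in $\mathcal K$ by a variable $Z=A\wedge B$ such that $Z\le A$ and $Z\le B$, with the following property. If $Q$ is a tuple of the original variables with $Q\perp A\mid B$ and $Q\perp B\mid A$, then $Q\perp(A,B)\mid Z$.*

*Proof.* The extensions by one variable $Z$ with $Z\le A$ and $Z\le B$ form a nonempty compact set. Choose one with the largest $h(Z)$. Apply (7) with $(Q,Z)$ in place of $Q$, obtaining $Z'$. Then
$$h(Z')=I(A,B;Q,Z)=I(A;Q,Z)=I(A;Z'),$$
so $Z'\le A$. Likewise $Z'\le B$. By maximality, $h(Z)\ge h(Z')=h(Z)+I(A,B;Q|Z)$. ∎

### B. Quotients of the code

Consider families $X=(X_v)_{v\in V}$ such that $X_v\le W_v$ for $v\in D\cup P$ and $X_v=W_v$ for all other $v$. Let $S$ be disjoint from $D\cup P$, with $|S|\le r$. We say that $X$ *corrects* $S$ if
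$$X_J\le X_{-(S\cup J)}\qquad\text{for all }J\subset D\cup P\text{ with }|J|=r-|S|.$$
A *quotient* is a family that corrects $\emptyset$. The *join* of $X$ and $X'$ has members $(X_v,X'_v)$, and it corrects every set corrected by both. The next lemma provides a meet. It is an entropic analog of the fact that congruences of a finite quasigroup permute.

**Lemma V.3.** *(a) For a quotient $X$, the value $h(X_v)$ is the same for all $v\in D\cup P$. We call it the rate $\theta(X)$.*

*(b) For quotients $X,X'$, the variables $X''_v=X_v\wedge X'_v$, $v\in D\cup P$, define a quotient. It corrects every set corrected by both $X$ and $X'$, and $\theta(X'')\ge\theta(X)+\theta(X')-1$.*

*Proof.* Take distinct $v,v',v''\in D\cup P$ and a set $J_0$ of $r-1$ further vertices of $D$. Put $\Gamma=W_{-(J_0\cup\{v,v',v''\})}$. By (P1), $\Gamma$ and any two of $W_v,W_{v'},W_{v''}$ are independent. Each of $X_v,X_{v'},X_{v''}$ is determined by $\Gamma$ and the other two. Hence $h(X_v)=h(X_v|W_{v''},\Gamma)\le h(X_{v'})$, which proves (a).

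Put $Q=(X_{v'},X'_{v''},\Gamma)$. Since $Q\le(X_v,W_{v''},\Gamma)$, we have $Q\perp W_v\mid X_v$. Likewise $Q\perp W_v\mid X'_v$. Furthermore, $X_v\le(Q,W_{v''})$ and $X'_v\le(Q,W_{v'})$, while $W_{v'}\perp W_{v''}\mid Q$. Hence $X_v\perp X'_v\mid Q$. By Lemma V.2,
$$I(X_v;X'_v|X''_v)\le I(X_v;Q|X''_v)+I(X_v;X'_v|Q,X''_v)=0.$$
So $h(X''_v)=I(X_v;X'_v)\ge\theta(X)+\theta(X')-1$.

Suppose that $X$ and $X'$ correct $S$. The contents outside $S\cup J$ are independent, so $X_{-(S\cup J)}\perp X'_{-(S\cup J)}\mid X''_{-(S\cup J)}$. The variable $X''_J$ is determined by each of the first two tuples, and hence by the third. ∎

For a tester $f$ and $v\in D\cup P$, let $X^f_v$ be the message sent by the leaf $v$ in the repair of $f$.

**Lemma V.4.** *Let $f$ be a tester of $g$.*

*(a) The family $X^f$ is a quotient, and $W_f\le X^f_{-\{f\}}$. It corrects $\{f'\}$ for every other tester $f'$, and $S_{g',\pi}$ for every gadget $g'$ and each of its ordinary ports $\pi$.*

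*(b) There is a variable $Y^f$, determined by the contents of the probe zone of $g$, such that for both ordinary ports $\pi$ of $g$ and all $J\subset D$ with $|J|=r-|S_{g,\pi}|$,*
$$Y^f\le W_{-(P\cup A_\pi)},\qquad X^f_J\le\big(Y^f,\ X^f_{-(P\cup S_{g,\pi}\cup J)}\big).\tag{8}$$

*Proof.* (a) By Lemma III.3(i), no information enters the leaves in $D\cup P$, so $X_v^f\le W_v$. Property (P2) gives $W_f\le X^f_{-\{f\}}$.

Let $S$ be empty or one of the listed sets, let $J\subset D\cup P$ have size $r-|S|$, and let $O$ be the messages leaving $S\cup J$. They include $X^f_J$, and $h(O)\le1$ by Lemma III.3(iii). Put $U=X^f_{-(S\cup J\cup\{f\})}$. Then $W_f\le(O,U)$ by (P2) and $W_f\perp U$ by (P1). By (1), $O\le(U,W_f)$, so $X^f$ corrects $S$.

(b) Let $\mathcal Z$ be the probe zone of $g$. Let $Y^f$ consist of all messages leaving $\mathcal Z$ except the one sent to $y_{b-2}$. No information enters $\mathcal Z$, so $Y^f\le W_{\mathcal Z}$. The messages in $Y^f$ also leave the set of Lemma III.3(ii) for $\pi$ and the probe port. That set has outflow $r$, so by (1) its outgoing messages are determined by the contents outside it. This gives the first relation in (8).

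For the second relation, repeat the argument of (a) with $S=S_{g,\pi}$ and $U=(Y^f,X^f_{-(\mathcal Z\cup S\cup J\cup\{f\})})$. We still have $W_f\le(O,U)$, because the only message from $\mathcal Z$ omitted from $Y^f$ goes into $S$. Also, $U\le W_{-(S\cup J\cup\{f\})}$, so $W_f\perp U$. ∎

Let $X^g$ be the join of the $X^f$, and $Y^g$ the tuple of the $Y^f$, over all testers $f$ of $g$. Then (8) holds for $X^g$ and $Y^g$. Let $X^*$ be obtained by taking successive meets of all the $X^g$. It corrects every $S_{g,\pi}$ with $\pi$ ordinary. The next lemma shows that the tests act on a common nontrivial part of the code. The growth estimate in its proof has a counterpart for linear regenerating codes in [9].

**Lemma V.5.** *The rate $\theta:=\theta(X^*)$ is positive.*

*Proof.* Let $X$ be the join of the $X^{f'}$ over some testers $f'\ne f$, with rate $\eta$, and let $\eta'$ be the rate of the join of $X$ and $X^f$. Take $J\subset D$ of size $r$ and put $\Gamma=W_{-(J\cup\{f\})}$. Since $X$ corrects $\{f\}$, the tuple $X_J$ is determined by $\Gamma$ and any one of its members. Since $W_f\le(X^f_J,\Gamma)$,
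$$1=h(W_f|\Gamma)\le h(X_J,X_J^f\mid\Gamma)\le\eta+r(\eta'-\eta).$$
Thus $1-\eta'\le(1-1/r)(1-\eta)$. Each gadget has at least $\nu N/4=2tr$ testers, so $1-\theta(X^g)\le e^{-2t}$. There are at most $2t$ gadgets, and Lemma V.3(b) gives $\theta\ge1-2te^{-2t}>0$. ∎

### C. The variables of the matroid

Let $P'$ be the union of all the probe zones, with $P$ removed. From now on we condition $h$ on $W_{P'}$. Then $Y^g\le W_P$ for all $g$. The rates do not change, and the members of $W_{-S}$ remain independent if $|S|\ge r$ and $S\cap P'=\emptyset$.

Call a set $S$ *admissible* if it avoids $D\cup P\cup P'$ and $r-6N\le|S|\le r$. For such a set,
$$I(X_P^*;W_{-(P\cup S)})\le(r-|S|)\theta.\tag{9}$$
Indeed, if $J\subset P$ has size $r-|S|$, then $W_{P\setminus J}$ is independent of $W_{-(P\cup S)}$. We say that a variable $Z\le X_P^*$ *captures* $S$ if $I(Z;W_{-(P\cup S)})=(r-|S|)\theta$.

**Lemma V.6.** *If $Z$ captures $S$ and $S'$, and both $S\cap S'$ and $S\cup S'$ are admissible, then $Z$ captures $S\cap S'$.*

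*Proof.* Put $\varphi(S)=I(Z;W_{-(P\cup S)})$. The contents outside $P\cup(S\cap S')$ are independent, so submodularity of $h$ gives $\varphi(S\cap S')\ge\varphi(S)+\varphi(S')-\varphi(S\cup S')$. Now apply (9) to $S\cup S'$. ∎

**Lemma V.7.** *For both ordinary ports $\pi$ of $g$, the variable $Z_g=X_P^*\wedge Y^g$ captures $S_{g,\pi}$ and satisfies $Z_g\le W_{-(P\cup A_\pi)}$.*

*Proof.* The second claim follows from (8). Let $S=S_{g,\pi}$ and take $J\subset D$ of size $r-|S|$. Let $(X,U)$ be either $(X^*,X_P^*)$ or $(X^g,Y^g)$, and put $Q_0=X_{-(P\cup S\cup J)}$. In both cases $U\le W_P$ and $X_J\le(U,Q_0)$. By independence, $W_P\perp Q_0$ and $h(X_J|Q_0)=|J|\theta(X)$. Hence
$$|J|\theta(X)\le I(U;X_J,Q_0)\le I(W_P;X_J,Q_0)\le|J|\theta(X).$$
In particular, $X_{-(P\cup S)}\perp W_P\mid U$.

Put $Q=X^*_{-(P\cup S)}$. The first case gives $Q\perp W_P\mid X_P^*$ and $I(X^*_P;Q)=|J|\theta$. Since $Q\le X^g_{-(P\cup S)}$, the second case gives $Q\perp W_P\mid Y^g$. By Lemma V.2, $I(Z_g;Q)=|J|\theta$. Since $Q\le W_{-(P\cup S)}$, the variable $Z_g$ captures $S$. ∎

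*Proof of Proposition V.1.* Let $g,g'$ be the two gadgets of a test $\tau$, and let $\pi$ be one of its ordinary ports. We have $S_{g,\pi}\cap S_{g',\pi}=A_\pi$. By Lemmas V.6 and V.7, the variable $Z_\tau=(Z_g,Z_{g'})$ captures $A_\pi$ and is determined by $W_{-(P\cup A_\pi)}$. Thus $h(Z_\tau)=d_\pi N\theta$.

If two tests share the port $\pi$, then by (9) their variables have joint entropy at most $d_\pi N\theta$, so each determines the other. Any two tests of a variable $\xi$ are linked by a chain of such pairs. We obtain one variable $Z_\xi\le X_P^*$, of entropy $d_\xi N\theta$, that captures $A_\pi$ and satisfies $Z_\xi\le W_{-(P\cup A_\pi)}$ for every ordinary port $\pi$ of $\xi$.

Let $\xi,\xi'$ be distinct variables of a constraint $j$. Their port sets intersect in $A_j$, and their union has $r-(d_\xi+d_{\xi'}-w_j)N\le r$ vertices. By Lemma V.6, the pair $(Z_\xi,Z_{\xi'})$ captures $A_j$, so its entropy is at least $w_jN\theta$. On the other hand, all the variables of $j$ are determined by $W_{-(P\cup A_j)}$, so by (9) their joint entropy is at most $w_jN\theta$. Thus any two variables of $j$ have joint entropy $w_jN\theta$ and determine the third, if there is one.

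It follows that the variables of a set of matroid elements of rank 1 or 2 have joint entropy $2N\theta$ or $4N\theta$, respectively. The variables of a basis determine $Z_\alpha$ and $Z_{\alpha'}$, so their joint entropy is at least $6N\theta$. No set exceeds $h(X^*_P)=6N\theta$. Therefore $h((Z_e)_{e\in E})=2N\theta\,\rho(E)$ for all $E$. Since $\theta>0$, the rank function $\rho$ belongs to $\mathcal K$. ∎

Theorem II.2 follows from Lemmas II.1 and III.3 and Propositions IV.1 and V.1.

## VI. Nonlinear Codes and Undecidability

### A. Linear codes are insufficient

The Fano matroid is representable over $\mathbb F_2$ and the non-Fano matroid over $\mathbb F_3$. The first violates a linear rank inequality valid in every odd characteristic, and the second violates one valid in characteristic 2 [1, Sec. 6]. Hence the first is not in $\mathcal K_{\rm odd}$ and the second is not in $\mathcal K_{\{2\}}$.

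*Proof of Theorem II.4.* Part (a) follows from Theorem II.2(b). For part (b), let $G$ be the graph of both matroids. By Proposition V.1,
$$\beta_{\rm lin}=\min(\beta_{\{2\}},\beta_{\rm odd})>\beta_{\rm cut}.$$

It remains to construct the nonlinear codes. Let $V_2$ be the set of vertices introduced for the non-Fano matroid, and let $V_1$ be the rest, including $o$ and $D$. Every edge between the two parts is incident to $o$. Choose $\Omega$, the sets $\Omega_v$, and the groups for the whole graph as in Sec. IV-B. Carry out the rest of the construction on each $V_i$ separately, with $m=1$, over fields $\mathbb F_{q_1}$ and $\mathbb F_{q_2}$ of characteristics 2 and 3. This gives linear maps $\psi^{(i)}_a$ that depend only on the contents of $V_i$ and satisfy (M) within $V_i$. By extending the fields, we may let $q_2\to\infty$ with $q_2\le q_1=O(q_2)$. Put $l=|\Omega|\log q_1$.

Choose independent uniformly random injections $\phi_a:\mathbb F_{q_2}^r\to\mathbb F_{q_1}^r$, and put
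$$\mathcal C=\{u:\ \psi_a^{(1)}(u)=\phi_a(\psi_a^{(2)}(u))\text{ for all }a\in\Omega\}.$$
By (M), $|\mathcal C|=q_1^{(|V_1|-r)|\Omega|}q_2^{|V_2||\Omega|}$, so $\log|\mathcal C|=kl-O(1)$.

In each procedure of Sec. IV-C, the vertices of the part that does not contain $f$ simply forward their symbols to $o$. The vertex $o$ can therefore evaluate $\psi_a^{(i)}(u)$ for that part and all $a\in\Omega_f$. It applies $\phi_a$ or $\phi_a^{-1}$ and subtracts the result from the sums that it sends toward $f$. The linear procedure then completes the repair without error, with bandwidth at most $(L/r)l$.

For data retrieval we need a large subcode in which no two words differ in $r$ or fewer vertices. Fix a word $u$ and an $r$-set $J$, and let $u'\ne u$ agree with $u$ outside $J$. If both words are in $\mathcal C$, then the set $\Omega'=\{a:\psi_a^{(i)}(u')\ne\psi_a^{(i)}(u)\}$ is the same for $i=1,2$. By (M) applied to $\Omega\setminus\Omega'$ in each part, the word $u'$ is determined by $\Omega'$ and its symbols $u'_{v,a}$ with $v\in J$, $a\in\Omega'$. So there are at most $q_1^{r|\Omega'|}$ such words. Given that $u\in\mathcal C$, each of them lies in $\mathcal C$ with probability $(q_1^r-1)^{-|\Omega'|}$.

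Summing over $u$, $J$, and $\Omega'$, we find that the expected number of ordered pairs of codewords differing in at most $r$ vertices is at most $\binom nr3^{|\Omega|}|\mathcal C|$. Fix injections for which this bound holds. By Turán's theorem, a fraction $(1+\binom nr3^{|\Omega|})^{-1}$ of $\mathcal C$ contains no such pair. In this subcode any $k$ vertices determine the word, and $M\ge kl-O(1)$. ∎

### B. Undecidability

We use the following result. Its first implication is due to Kühne and Yashfe [10, Sec. 9], and its second to Yashfe [21, Secs. 5–7].

**Theorem VI.1** ([10], [21]). *There are a finitely presented group with undecidable word problem and an algorithm that maps each word to a finite list of simple matroids of rank 3, such that:*

- *if the word is nontrivial, some matroid in the list is almost multilinear;*
- *if the word is trivial, no matroid in the list is almost entropic.*

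The definition in [10] allows infinite fields. This makes no difference here, since a finite subspace arrangement can be specialized to a finite field without changing its rank function.

*Proof of Theorem II.3.* Given a word, compute the pair $(G,k)$ of Theorem II.2 for each matroid in its list. If the word is nontrivial, then $\beta_{\rm cut}=\beta^*=\beta_{\rm lin}$ for one of these pairs. If it is trivial, then $\beta_{\rm cut}<\beta^*\le\beta_{\rm lin}$ for all of them. An algorithm for either problem would therefore solve the word problem. ∎

In the first case the bound is approached by linear MDS codes. The problem thus remains undecidable if only MDS codes, or only linear MDS codes, are allowed.

## VII. Concluding Remarks

Theorem II.3 implies that no linear program computed from the graph, whatever information inequalities it includes, gives the optimal repair bandwidth for all graphs. It also shows that this is a feature of exact repair already at minimum storage, where the fully connected problem has a simple answer. We mention two directions that remain open.

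The first is to identify the graphs for which the cutset bound is the right answer. Our construction relies on cycles, on vertices of large degree, and on a growing number of parities, and it uses the worst-case bandwidth over the failed nodes. It does not settle the cases of trees with nonuniform download, bounded degree, fixed $n-k$, or average bandwidth.

The second is to understand the power of nonlinear repair. In the codes of Theorem II.4(b), only the vertex $o$ performs a nonlinear operation, and a bounded number of bits of the file is sacrificed. We do not know whether nonlinear codes that are exactly MDS can also outperform all linear codes, or whether the converse of Theorem II.2(a) holds.
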